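# Why Optimal Attention Skips Ambiguous Examples: A Short Proof of the Function Vector Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a model of in-context learning due to Wang et al. (2026), a regularized softmax head must decide which of two tasks produced a prompt. Their theorem says that every better-than-chance global optimum represents each task by one function vector and prefers unambiguous examples. We give a two-step proof. A bias–variance identity determines every prediction of an optimum. One triangle inequality then yields both the function vectors and the attention pattern. We also show that the attention claim must be read as a claim about total weight at queries on which the tasks disagree. Without these qualifications it is false. With them, our conclusion describes exactly which attention patterns occur at an optimum.

## 1 Introduction

In-context learning (ICL) lets a language model infer a task from a few demonstrations. Experiments locate the inferred task in an activation vector, the *function vector* (FV), which can be transplanted to new queries (Hendel et al., 2023; Todd et al., 2024).

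Wang et al. (2026) find that an FV is close to a weighted sum of per-example vectors, with more weight on examples that identify the task. Their Theorem M.1 derives this behavior from loss minimization in a one-head model. Its proof, the only one we know, bounds the loss by averaging over pairs of prompts and then works through the equality cases of a chain of inequalities. It goes on to show that the readout is linear on a segment, and finally inserts ambiguous examples into a prompt one at a time.

Much of this can be avoided. Our contributions are:

1. A self-contained proof that needs no averaging over pairs of prompts, no linearity of the optimal readout, and no induction. (Section 3)
2. An exact description of optimal attention, which shows where the original wording must be qualified. The main proof does not depend on it. (Section 4)

## 2 Background and Preliminaries

The setting is that of Wang et al. (2026), with its conventions made explicit.

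**Data.** Let $\mathcal X$ be finite, and let $F_A,F_B:\mathcal X\to\{-1,1\}$ be two tasks. A prompt for task $t$ has examples $(x_i,y_i)=(x_i,F_t(x_i))$ for $i=1,\dots,k$, where $1\le k\le n$, followed by a query $q\in\mathcal X$. Its target is $y_q=F_t(q)$. We use only two properties of the uniform distribution on prompts:

- **Full support:** every choice of $(t,k,x_1,\dots,x_k,q)$ has positive probability.
- **Balance:** $t$ is uniform on $\{A,B\}$ and independent of the inputs $(k,x_1,\dots,x_k,q)$.

An example or query with input $x$ is *ambiguous* if $F_A(x)=F_B(x)$, and *unambiguous* otherwise. The inputs alone sort prompts into three types:

- **Trivial:** the query is ambiguous.
- **Blind:** the query is unambiguous and all examples are ambiguous.
- **Informative:** the query and at least one example are unambiguous.

**Model.** A model consists of values $\psi(x,y)\in\mathbb R^d$, logits $\alpha(q,x,y)\in\mathbb R\cup\{\pm\infty\}$, and a real-valued readout $\phi(q,z)$ that is $C^1$ in $z\in\mathbb R^d$. Its prediction is $\phi(q,z)$, where
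$$
z=\sum_{i=1}^k a_i\,\psi(x_i,y_i),\qquad (a_i)_i=\operatorname{softmax}\big((\alpha(q,x_i,y_i))_i\big).
$$
If the largest logit is infinite, the positions attaining it share the weight equally. Thus the weights always form a probability vector, and a one-shot prompt has $z=\psi(x_1,y_1)$.

**Objective.** For $\tau,\eta>0$, the loss is
$$
\mathcal L=\mathbb E\big[(\phi(q,z)-y_q)^2\big]+\tau M^2+\eta L,
$$
where, in Euclidean norms,
$$
M=\max_{x,y}\|\psi(x,y)\|,\qquad L=\max_q\sup_z\|\nabla_z\phi(q,z)\|.
$$
As in the original proof, the hypothesis *better than chance* excludes models that ignore the examples, that is, models whose prediction is a function of $q$ alone.

**Result.**

> **Theorem 2.1** (Wang et al., 2026, in precise form). Suppose that some input is unambiguous. Let $n\ge1$ and $\tau,\eta>0$, and let $(\psi,\phi,\alpha)$ be a better-than-chance global minimizer of $\mathcal L$. Then there are $c\in(0,1]$ and vectors $v_A=-v_B\ne0$ with the following properties.
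>
> 1. Every unambiguous example of task $t$ has value $v_t$, and every informative prompt for $t$ has attention output $z=v_t$. This vector is an FV: for every query $q'$,
> $$\phi(q',v_t)=\begin{cases}F_t(q')&\text{if }q'\text{ is ambiguous},\\ c\,F_t(q')&\text{otherwise.}\end{cases}$$
> 2. In every informative prompt, each ambiguous example has weight $0$. The unambiguous examples therefore have total weight $1$.

The original statement does not restrict the query, although its proof draws constraints only from unambiguous queries. Section 4 shows that the restriction is necessary.

## 3 Constant margins determine both values and attention

We prove Theorem 2.1 by first finding the predictions of the optimum. They turn out to be as far apart as $L$ and $M$ permit, which forces the attended values to be the two ends of a diameter.

An optimum has finite loss, so $L<\infty$ and each $\phi(q,\cdot)$ is $L$-Lipschitz. All values and attention outputs lie in the closed ball of radius $M$ about $0$. Also $LM>0$, since otherwise the prediction would always be $\phi(q,0)$.

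### 3.1 The margin depends only on the type of the prompt

Define the *margin* $r=y_q\,\phi(q,z)$. The squared error is $(1-r)^2$, so on each nonempty type $T$ its mean is
$$
\big(1-\mathbb E[r\mid T]\big)^2+\operatorname{Var}(r\mid T).\tag{1}
$$
When $q$ is unambiguous, balance makes $y_q$ a fair sign given the inputs. The inputs determine $\phi(q,0)$, and on blind prompts they determine the prediction. Hence
$$
\begin{aligned}
\mathbb E[r\mid\text{blind}]&=0,\\
\mathbb E[r\mid\text{informative}]&=\mathbb E\big[y_q\,(\phi(q,z)-\phi(q,0))\mid\text{informative}\big]\le LM.
\end{aligned}\tag{2}
$$

We compare the optimum with an explicit model, following the construction of Wang et al. Put $c=\min(1,LM)$ and $h=(F_A-F_B)/2$, and fix a unit vector $e$. Let
$$
\psi^*(x,y)=M\,y\,h(x)\,e,\qquad
\phi^*(q,z)=\frac{F_A(q)+F_B(q)}2+\frac cM\,h(q)\,\langle e,z\rangle,\tag{3}
$$
with logit $+\infty$ on unambiguous examples and $0$ on all others. Unambiguous examples have value $Me$ for task $A$ and $-Me$ for task $B$, and ambiguous examples have value $0$. The margin of this model is therefore
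$$
r=\begin{cases}1&\text{on trivial prompts},\\ 0&\text{on blind prompts},\\ c&\text{on informative prompts}.\end{cases}\tag{4}
$$

On each type, this margin has zero variance and a mean as close to $1$ as (2) allows. By (1), its error on each type is at most that of the optimum. The comparison model also has the same $M$, and its gradient bound is $c/M\le L$.

Optimality makes all these comparisons equalities. So $c=LM$, and on the three types the margin of the optimum has zero variance and means $1,0,c$. By full support, **the optimum satisfies (4) on every prompt**.

### 3.2 Every attended value is opposite to the other task's values

Take an informative prompt with query $q$ and values $w_i=\psi(x_i,y_i)$. Let $u$ be the value of any unambiguous example of the other task. That example followed by $q$ is an informative one-shot prompt with target $-y_q$. So (4) gives $\phi(q,z)=LM\,y_q$ and $\phi(q,u)=-LM\,y_q$. Since $\phi(q,\cdot)$ is $L$-Lipschitz,
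$$
2M\le\|z-u\|\le\sum_i a_i\,\|w_i-u\|.\tag{5}
$$
Two points of the ball are at distance at most $2M$, with equality only if they are opposite. Therefore
$$
w_i=-u=z\ne0\qquad\text{whenever }a_i>0.\tag{6}
$$

*Item 1.* Applied to one-shot prompts, (6) says that every unambiguous $A$-example and every unambiguous $B$-example have opposite nonzero values. So these examples have one value per task, with $v_A=-v_B\ne0$. For a general informative prompt for $t$, (6) now reads $z=v_t$. The formula for $\phi(q',v_t)$ is (4) for one unambiguous example followed by $q'$.

*Item 2.* If $a_i>0$, then (6) gives $\phi(q,w_i)=\phi(q,z)\ne0$. If example $i$ is ambiguous, then it forms a blind one-shot prompt with $q$, and (4) gives $\phi(q,w_i)=0$. So ambiguous examples have weight $0$. $\blacksquare$

## 4 Can more be said about optimal attention?

Item 2 is the only constraint that optimality places on the logits. Write $\beta$ and $\delta$ for the probabilities of blind and informative prompts.

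> **Proposition 4.1.** A better-than-chance optimum exists if $\tau+\eta<\delta$. Whenever one exists, a logit function $\alpha$ belongs to some such optimum if and only if it satisfies item 2 of Theorem 2.1.

*Proof.* Equations (1) and (2) hold for every model with $L<\infty$, and give
$$
\mathcal L\ge G(M,L):=\beta+\delta\max(0,1-LM)^2+\tau M^2+\eta L .
$$
The function $G$ is continuous and coercive on $[0,\infty)^2$, so it has a minimizer. If $\tau+\eta<\delta$, then $G(1,1)<\beta+\delta$, so the minimizer has $LM>0$. The model (3) built from this pair has loss at most $\min G$. It is therefore optimal, and it is better than chance because $c>0$.

Necessity of item 2 is part of Theorem 2.1. For sufficiency, build (3) from any better-than-chance optimum. By Section 3.1 it is optimal too. Replacing its logits by any $\alpha$ that satisfies item 2 preserves (4) and both penalties. $\blacksquare$

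**The query must be unambiguous.** Take one ambiguous and one unambiguous input, drawn uniformly, with $n=2$ and $\tau=\eta=1/10$. Then $\delta\ge1/4$, so Proposition 4.1 applies. Item 2 leaves the logits at the ambiguous query free. Some optimum therefore puts *all* the weight on the ambiguous example of a mixed prompt with that query. With the values (3), its attention output is then $0$ for both tasks. Thus neither the attention claim nor the claim $z=v_t$ extends to all mixed prompts.

**The comparison concerns total weight.** Suppose $n\ge3$ and there are two unambiguous inputs and one ambiguous input. Giving them logits $+\infty$, $0$ and $-\infty$ satisfies item 2. A prompt containing all three has weights $1,0,0$. So at an optimum, an individual unambiguous example can tie with an ambiguous one at zero.

Appendix A gives conditions on $\alpha$ under which both qualifications can be dropped.

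## 5 Discussion

**Relation to the original proof.** The setting and the theorem are due to Wang et al. (2026). So are three ideas used above: the comparison model, obtaining opposite vectors from a tight Lipschitz bound, and probing values with one-shot prompts. Identity (1) is the exact form of their Jensen step. The simplification comes from three changes.

**(1) Measuring from the origin.** Subtracting $\phi(q,0)$ in (2) bounds the mean margin in one line. This replaces the task-averaged outputs, the inequality chain over pairs of prompts, and the constrained two-variable minimization.

**(2) Finding the predictions first.** Once (4) holds on every prompt, there are no averaged geometric inequalities to unwind. The prediction on blind prompts comes from the same comparison, so the linearity and midpoint arguments are not needed. Separating the types also repairs a detail. The original lower bound charges a blind prompt $\max(0,1-LM)^2$, whereas such prompts cost at least $1$ on average. That bound is thus not attained when $\beta>0$ and $LM>0$.

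**(3) Treating values and weights together.** Inequality (5) constrains each attended value directly. Both items follow from it, without deleting and reinserting examples.

**Other related work.** Item 1 resembles neural collapse (Papyan et al., 2020). For regularized squared loss with a linear classifier, collapse has been proved through equality cases of a lower bound (Tirer & Bruna, 2022; Zhou et al., 2022). The link between Lipschitz constants and margins is classical (von Luxburg & Bousquet, 2004). Subtracting the value at a base point is the usual normalization of a Lipschitz function, as in Kantorovich–Rubinstein duality. Our proofs invoke none of these results.

## 6 Conclusion

The function vector theorem follows from two facts. An optimum has constant margin on each type of prompt, and its informative margin can be reached only at the ends of a diameter of the value ball.

**Limitations and future directions.** (1) Like the original theorem, the result concerns exact global optima and says nothing about training dynamics. (2) Equation (2) uses two equally likely tasks. Unequal priors or more tasks would require a different comparison model.

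## Appendix A: FAQ

1. *When do the conclusions hold at every query?*

   Suppose $\alpha$ does not depend on the query. Replacing the query by an unambiguous one then leaves the weights unchanged. So item 2 and $z=v_t$ hold for every prompt that contains an unambiguous example. For arbitrary $\alpha$, item 1 still gives $z=v_t$ at every query when all examples are unambiguous.

2. *When does each unambiguous example get strictly more weight than each ambiguous one?*

   This holds in an informative prompt unless $\alpha(q,\cdot,\cdot)$ takes both infinite values. Take an ambiguous and an unambiguous example from the prompt, with logits $s$ and $s'$. Item 2 for the two-shot prompt they form with $q$ forces $s<s'$, with at least one of them infinite. If $+\infty$ is not used, then $s'$ is finite. If $-\infty$ is not used, then $s'=+\infty$. In either case the unambiguous example has positive weight in the original prompt.

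3. *Is the linearity of the readout, a by-product of the original proof, lost?*

   No. For unambiguous $q$, the $L$-Lipschitz function $\phi(q,\cdot)$ changes by $2LM$ along the segment from $v_B$ to $v_A$, which has length $2M$. It must change at the maximal rate throughout, so it is affine on that segment.

4. *Can the factor $c$ in item 1 be removed?*

   No. If $c=1$, multiplying the linear term of the optimal readout (3) by $1-\varepsilon$ changes the loss by $\delta\varepsilon^2-\eta L\varepsilon$. This is negative for small $\varepsilon>0$, so in fact $c<1$. The FV evaluates the task in the sense that $\operatorname{sign}\phi(q',v_t)=F_t(q')$ for every $q'$.
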